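# Superlinear convergence of the two-step Kurchatov method from the secant equation alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step secant and Kurchatov methods when the divided differences are only required to satisfy the secant equation and to be bounded, with bounded inverses. The operator need only be differentiable at the solution, with invertible derivative. We prove that the Kurchatov method still converges locally and R-superlinearly in the plane. The same holds in Banach spaces if the part of the error of the divided differences that does not tend to zero has rank one, or is confined to two equations or to two unknowns. For planar Lipschitz systems with such divided differences and almost every right-hand side, the error after $n$ steps from a nearby start is at most $n^{-n/4+o(n)}$, and $1/4$ is optimal in this class. Superlinear convergence fails for the secant method in the plane and for the Kurchatov method in dimension three, even with the standard divided difference: we construct systems that have linearly convergent orbits for a set of right-hand sides of positive measure.

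**AMS subject classifications:** 65H10, 65J15, 49M15, 26B05

**Key words:** two-step Kurchatov method, two-step secant method, divided differences, local convergence, non-differentiable operator, Lipschitz systems

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and let $F:D\to Y$. When $F$ contains non-differentiable terms, a solution $x^*$ of
$$F(x)=0$$
is often computed with a divided difference. This is a map $[\cdot,\cdot;F]:D\times D\to L(X,Y)$ that satisfies the secant equation
$$[u,v;F](u-v)=F(u)-F(v).\tag{1}$$
Argyros and George [1] compare the two-step secant method (TSSM)
$$x_{n+1}=x_n-[x_n,y_n;F]^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-[x_{n+1},y_n;F]^{-1}F(x_{n+1})$$
with the two-step Kurchatov-type method (TSKM)
$$A_n=[2y_n-x_n,x_n;F],\qquad x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}F(x_{n+1}).$$
Formula (2) of [1] contains misprints, so we take TSKM as it appears in the proof of Theorem 2 there.

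On smooth problems TSSM has the higher order. Each of its steps consists of two secant steps, which gives the order $(3+\sqrt5)/2$. TSKM is in general only quadratic. Indeed, for $F(x)=x+x^2$ one has $y_n=o(x_n)$ and $x_{n+1}=x_n(2y_n-x_n)/(1+2y_n)\sim-x_n^2$. (Thus estimate (9) of [1] cannot hold as printed. We do not use it.)

Both methods are recommended in [1] for non-differentiable terms. The hypotheses there, however, force the divided differences in use to tend to $F'(x^*)$. This *consistency* is the classical route to superlinear convergence [8], and the choice of divided difference is known to affect the order even for smooth systems [6]. Hernández and Rubio [7] drop consistency, but need the inconsistency to be small and obtain linear estimates. Potra, Qi and Sun [9] prove superlinear convergence for scalar semismooth equations and for specially designed methods on structured systems.

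We ask what the two methods achieve from (1) alone. The question arises for Lipschitz systems in general. Such a system is differentiable at its solutions for almost every right-hand side, but its standard divided difference need not be consistent there.

The answer reverses the ranking of the two methods. Suppose that $F'(x^*)$ exists and is invertible, and that the divided differences and their inverses are bounded. The table shows when this guarantees local R-superlinear convergence.

| | $\dim X=1$ | $\dim X=2$ | $\dim X=3$ |
|---|---|---|---|
| TSSM (two inverses per step) | yes | no | no |
| TSKM (one inverse per step) | yes | yes | no |

The positive result needs no smallness condition, and it extends to Banach spaces when the inconsistency has low rank (Theorem 1). For planar Lipschitz systems we find the exact worst-case rate at almost every right-hand side (Theorems 2 and 4). The negative results hold for the standard divided difference, for arbitrarily small Lipschitz perturbations of the identity, and for a set of right-hand sides of positive measure (Theorem 3).

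The mechanism is a hidden Aitken extrapolation. In the plane, (1) leaves an error of essentially rank one in $A_n$. Using $A_n$ twice therefore puts $x_{n+1}$ and $y_{n+1}$ almost on a line through $x^*$, and the next secant equation supplies the slope along that line. The closest results known to us are Gay's $2k$-step quadratic convergence of Broyden's method in $\mathbb R^k$ [5] and the superlinear convergence of the Barzilai–Borwein method on planar quadratics [2]. Both concern smooth problems and a prescribed formula for the matrices. Here consecutive matrices may be unrelated. Newton's method with finite differences of size $\|F(x_n)\|$ also needs differentiability only at $x^*$, but it builds its own consistent matrices.

Section 2 treats a single solution in a Banach space, and Section 3 treats Lipschitz systems. Section 4 contains the sharpness results and examples.

## 2. Local convergence I

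Let $U(z,t)$ be the open ball with center $z$ and radius $t$. Let $M\ge1$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)\to0$ as $t\to0$. We use the following hypotheses (C).

$(c_1)$ $F(x^*)=0$, and there is an invertible $J\in L(X,Y)$ such that
$$\|J^{-1}F(z)-(z-x^*)\|\le\omega(t)\,t\qquad\text{for } z\in D,\ \|z-x^*\|\le t.$$

$(c_2)$ For all $u,v\in D$ the operator $[u,v;F]$ is invertible, and
$$\|J^{-1}[u,v;F]\|\le M,\qquad \|[u,v;F]^{-1}J\|\le M.$$

$(c_3)$ Either

- (i) $\dim X\le2$,

or there are operators $N(u,v)\in L(X,X)$ with
$$\|J^{-1}[u,v;F]-I-N(u,v)\|\le\omega(t)\qquad\text{for }\|u-x^*\|,\|v-x^*\|\le t,$$
and one of the following holds:

- (ii) every $N(u,v)$ has rank at most one;
- (iii) all $N(u,v)$ take values in a fixed subspace $V$ of dimension two;
- (iv) all $N(u,v)$ vanish on a fixed closed subspace $W$ of codimension two.

Condition $(c_1)$ says that $F'(x^*)=J$. The operators $N(u,v)$ need not be small or continuous in $(u,v)$. In case (ii) their ranges and kernels may vary arbitrarily.

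The analysis rests on a statement from linear algebra.

**Lemma 1.** *Let $T,T'$ be operators on a normed space $Z$ such that they and their inverses have norm at most $M$. Let $x,x',x'',p,p'\in Z$ satisfy*
$$Tp\approx p,\quad T(x-x')\approx x,\quad Tp'\approx-x',\quad T'p'\approx p',\quad T'(x'-x'')\approx x',$$
*each with an error of norm at most $\delta$. Suppose that $T-I$ has rank at most one, or that $\dim Z=2$ and $\|x\|\le M\|p\|+\delta$. Then $\|x''\|\le K\delta$, where $K$ depends only on $M$.*

**Proof.** Here $\approx$ denotes equality up to $\delta$ times a constant depending on $M$. Put $N=T-I$ and $s=x-x'$. The second relation reads $x'\approx Ns$. We claim that
$$N^2s\approx\tau Ns\quad\text{for some }\tau\text{ with }|\tau|\le2\|N\|.\tag{2}$$
If $N$ has rank at most one, then $N^2=\tau N$ for such a $\tau$. If $\dim Z=2$, take $\tau=\operatorname{tr}N$, so that $N^2-\tau N=-(\det N)I$. Since $Np\approx0$, we get $(\det N)p\approx0$. Also
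$$\|s\|\le M(\|x\|+\delta)\le M^2\|p\|+2M\delta.$$
Hence $(\det N)s\approx0$, which proves (2).

By (2), $Tx'\approx(1+\tau)x'\approx-(1+\tau)Tp'$, so $x'\approx-(1+\tau)p'$. The fourth relation now gives $T'x'\approx x'$, and the fifth gives $T'x''\approx0$. □

**Theorem 1.** *Suppose that (C) holds. Put $m=2$ in cases (i) and (ii), $m=3$ in case (iii) and $m=4$ in case (iv). There are $r,K>0$ such that, for all $x_0,y_0\in U(x^*,r)$, TSKM is well defined and both of its sequences converge to $x^*$. For $n\ge1$, the errors $r_n=\|x_n-x^*\|$ satisfy*
$$\|y_n-x^*\|\le Kr_n,\qquad r_{n+1}\le Kr_n,\qquad r_{n+m}\le K\,\omega(Kr_n)\,r_n.\tag{3}$$
*In particular $r_n^{1/n}\to0$. If $\omega(t)=O(t^\alpha)$ with $\alpha>0$, the R-order is at least $(1+\alpha)^{1/m}$.*

**Proof.** Translating, and multiplying $F$ and its divided differences by $J^{-1}$, we may assume that $x^*=0$ and $J=I$. We work in a ball contained in $D$ on which $\frac12\|z\|\le\|F(z)\|\le\frac32\|z\|$.

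Put $p_n=y_n-x_n$. For $n\ge1$ we have $p_n=-A_{n-1}^{-1}F(x_n)$. Therefore
$$\frac{r_n}{2M}\le\|p_n\|\le\frac{3M}2r_n,\qquad r_{n+1}\le\Big(1+\frac{3M}2\Big)r_n.\tag{4}$$
This gives the first two estimates in (3).

Fix $n\ge1$ with $r_n$ small. By (4), steps $n,\dots,n+3$ are well defined, and all points that occur in them have norm at most $Kr_n$. Let $\approx$ denote equality up to a constant multiple of $\delta=\omega(Kr_n)r_n$. For $n\le j\le n+3$, equation (1) and the two substeps give
$$2A_jp_j=F(x_j+2p_j)-F(x_j),\quad A_j(x_j-x_{j+1})=F(x_j),\quad A_jp_{j+1}=-F(x_{j+1}).$$
By $(c_1)$,
$$A_jp_j\approx p_j,\qquad A_j(x_j-x_{j+1})\approx x_j,\qquad A_jp_{j+1}\approx-x_{j+1}.\tag{5}$$

In case (i), Lemma 1 applies with $T=A_n$ and $T'=A_{n+1}$, by (4) and (5). It gives $x_{n+2}\approx0$.

In the other cases put $N_j=N(2y_j-x_j,x_j)$ and $T_j=I+N_j$. For small $r_n$, the Banach lemma gives $\|T_j\|,\|T_j^{-1}\|\le2M$. Moreover, (5) remains true with $T_j$ in place of $A_j$.

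In case (ii), Lemma 1 gives $x_{n+2}\approx0$ at once.

In case (iii), each $T_j$ maps $V$ onto $V$. By (5),
$$x_{j+1}\approx N_j(x_j-x_{j+1}),\qquad p_{j+1}\approx-x_{j+1}-N_jp_{j+1}.$$
Let $\Pi$ be a bounded projection onto $V$. Then $x_j\approx\Pi x_j$ and $p_j\approx\Pi p_j$ for $n+1\le j\le n+3$. Apply Lemma 1 in $V$ to the projected vectors and the restrictions of $T_{n+1},T_{n+2}$, using (4) for its last hypothesis. We get $x_{n+3}\approx0$.

In case (iv), $T_j$ is the identity on $W$. So $T_j$ and $T_j^{-1}$ induce operators of norm at most $2M$ on the plane $X/W$, and (5) passes to the classes $\bar x_j,\bar p_j$. The third relation gives $\|\bar x_{n+1}\|\le2M\|\bar p_{n+1}\|+O(\delta)$. Lemma 1 then yields $\bar x_{n+3}\approx0$. Hence $T_{n+3}x_{n+3}\approx x_{n+3}$, and the second relation in (5) gives $x_{n+4}\approx0$.

This proves the last estimate in (3) whenever $r_n$ is small, and then $r_{n+m}\le r_n/2$. Since $r_1=O(r)$, induction shows that for small $r$ all steps are defined and all $r_n$ are $O(r)$. The remaining assertions follow from (3). □

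**Remark 1.** On the line, $(c_1)$ and $(c_2)$ also make TSSM locally superlinear. After the first substep, the distance between the two nodes is comparable to the larger of their errors, so the difference quotients are close to $J$.

**Remark 2.** The proof uses the node $2y_n-x_n$ only through the first relation in (5). Theorem 1, and Theorem 2 below, therefore also hold with $A_n=[x_n,y_n;F]$. This is the derivative-free King–Werner method [10], which is TSSM with its second divided difference replaced by the first. Thus the failure of TSSM in the plane is caused by its extra update.

## 3. Local convergence II

From now on $X=Y=\mathbb R^k$ with the Euclidean norm. We use the following hypotheses (L).

$(l_1)$ The matrices $[u,v;F]$ and their inverses are bounded on $D\times D$.

$(l_2)$ Either $k=2$, or $F=F_1+G$ and $[u,v;F]=[u,v;F_1]+[u,v;G]$ with the following properties. The map $F_1$ is $C^1$, and $[u,v;F_1]\to F_1'(z)$ as $u,v\to z$, for every $z\in D$. The matrices $[u,v;G]$ all vanish outside two fixed rows, or all vanish outside two fixed columns.

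By (1), condition $(l_1)$ makes $F$ bi-Lipschitz. The second alternative in $(l_2)$ describes systems of any size whose non-differentiable terms occur in two equations or involve two unknowns.

We need the following theorem of Dorronsoro [3]. Let $f:\mathbb R^2\to\mathbb R$ be Lipschitz with compact support, let $1\le q<\infty$, and put
$$\beta_q(z,t)=\frac1t\,\min_{a\text{ affine}}\Big(\frac1{t^2}\int_{U(z,t)}|f-a|^q\Big)^{1/q}.$$
Then
$$\int_0^1\beta_q(z,t)^2\,\frac{dt}t<\infty\quad\text{for almost every }z.\tag{6}$$

**Theorem 2.** *Suppose that (L) holds. For almost every $b\in F(D)$, TSKM applied to $F(x)-b=0$ converges R-superlinearly to $x^*=F^{-1}(b)$ from all $x_0,y_0$ sufficiently close to $x^*$. If $k=2$, then for almost every $b$ these orbits satisfy*
$$\limsup_{n\to\infty}\frac{\log\|x_n-x^*\|}{n\log n}\le-\frac14.\tag{7}$$

**Proof.** The map $F$ sends null sets to null sets, so it suffices to consider almost every $x^*$. By Rademacher's theorem [4], we may assume that $J=F'(x^*)$ exists. It is invertible because $F$ is bi-Lipschitz. Thus $(c_1)$ and $(c_2)$ hold.

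Under the second alternative in $(l_2)$, equation (1) shows that $G'(x^*)$ vanishes outside the same two rows or columns. Hence (iii) or (iv) holds with
$$N(u,v)=J^{-1}([u,v;G]-G'(x^*)).$$
Theorem 1 gives the first assertion.

Let $k=2$ and put
$$\beta(t)=\frac1t\,\min_{L\text{ linear}}\ \max_{\|z\|\le t}\|F(x^*+z)-b-Lz\|.$$
The minimizing $L$ tends to $J$ as $t\to0$. We may therefore normalize by $L^{-1}$ instead of $J^{-1}$ when deriving (5). Lemma 1 then gives, for large $n$,
$$r_{n+2}\le K\beta(Kr_n)\,r_n.\tag{8}$$

Let $f$ be a component of $F$, restricted to a ball and extended to a compactly supported Lipschitz function. Let $a$ be the minimizer in $\beta_q(x^*,t)$. Compare $a$ with the constant $f(x^*)$ and use the equivalence of norms on affine functions. This shows that $f-a$ is $O(t)$ on $U(x^*,t)$ and has a Lipschitz constant bounded independently of $t$.

If the maximum of $|f-a|$ on the closed disc is $\lambda t$, then $|f-a|\ge\lambda t/2$ on a part of the disc of area at least a constant times $\lambda^2t^2$. Hence $\lambda^{q+2}=O(\beta_q(x^*,t)^q)$. Put $q'=2+4/q$. By (6), for almost every $x^*$ and every positive integer $q$, the function $\beta(t)^{q'}/t$ is integrable near $0$.

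Since $t\beta(t)$ is nondecreasing, $\beta(t)^{q'}$ is at most a constant times $\int_t^{2t}\beta(s)^{q'}ds/s$. We may assume that no $r_n$ is zero. For large $n_0$, the numbers $t_j=Kr_{n_0+2j}$ satisfy $t_{j+1}\le t_j/2$, so
$$S=\sum_{j\ge0}\beta(t_j)^{q'}<\infty.$$
As in the explicit analysis of quasi-Newton methods [11], we combine (8) with the inequality of arithmetic and geometric means:
$$r_{n_0+2l}\le K^l\,(S/l)^{l/q'}\,r_{n_0}.$$
Since $r_{n+1}\le Kr_n$, the upper limit in (7) is at most $-1/(2q')$. Let $q\to\infty$. □

## 4. Sharpness and examples

The *standard* divided difference [8] is defined as follows. For nodes $u,v\in\mathbb R^k$, let $P_j=(u_1,\dots,u_j,v_{j+1},\dots,v_k)$. Column $j$ of $[u,v;F]$ is
$$\frac{F(P_j)-F(P_{j-1})}{u_j-v_j}.$$
We call $P_1,\dots,P_{k-1}$ the *corners*.

Our maps have the form $F=I+G$. If $u_j=v_j$, we take the unit vector $e_j$ as column $j$; this never happens on the orbits for which we use the standard divided difference. We have $\|[u,v;F]-I\|\le\sqrt k\operatorname{Lip}G$, so $(l_1)$ holds when $\operatorname{Lip}G<1/\sqrt k$.

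**Lemma 2.** *Let $\chi\ge0$ be $\varepsilon$-Lipschitz on $\mathbb R^k$. Let $G$ be an $\varepsilon$-Lipschitz map from a subset of $\mathbb R^k$ to $\mathbb R^k$ with $\|G\|\le\chi$. Then $G$ has a $2\varepsilon$-Lipschitz extension to $\mathbb R^k$ with $\|G\|\le\chi$.*

**Proof.** Extend $G$ by Kirszbraun's theorem [4], and project $G(z)$ onto the closed ball of radius $\chi(z)$ about $0$. The projection is $1$-Lipschitz both in the point and in the radius. □

**Theorem 3.** *Consider TSSM with $k=2$ or TSKM with $k=3$, with the standard divided difference. Let $0<\varepsilon,\gamma<1/4$. There are $\theta\in(0,1)$, a compact set $C\subset[0,1]^k$ of measure at least $(1-4\gamma)^k$, and a map $G:\mathbb R^k\to\mathbb R^k$ with*
$$\operatorname{Lip}G\le\varepsilon,\qquad\|G(z)\|\le\operatorname{dist}(z,C)^2,$$
*such that the following holds. For every $b\in C$, the method applied to $x+G(x)-b=0$ has an orbit that converges to the solution $b$ and satisfies*
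$$\tfrac12\theta^{2n}\le\|x_n-b\|\le2\theta^{2n}\qquad(n\ge0).$$

Thus $(c_1)$ with $\omega(t)=t$ and $(c_2)$ hold at every $b\in C$, and linearly convergent orbits start arbitrarily close to $b$. The starting points depend on $b$.

**Proof.** We place the nodes in the gaps of a Cantor set, in such a way that their exact positions encode $b$. We set $G=0$ at the nodes and use its values at the corners to steer the iteration.

Let $1/\theta$ be a large even integer, and then let $\tau>0$ be sufficiently small in terms of $\theta,\gamma,\varepsilon$. All constants in $O(\cdot)$ are absolute.

*Step 1: the encoding.* Put $C=C_1^k$, where
$$C_1=\{t\in[0,1]:\ \operatorname{dist}(t,\theta^m\mathbb Z)\ge\gamma(\theta/2)^m\text{ for all }m\ge0\}.$$
The measure of $C_1$ is at least $1-4\gamma$. Write $[t]_m=\theta^m\lfloor t/\theta^m\rfloor$. If $t,t'\in C_1$ and $[t]_m\ne[t']_m$, then $|t-t'|\ge2\gamma(\theta/2)^m$. Hence $[\cdot]_m$ is $(2^m/\gamma)$-Lipschitz on $C_1$.

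Define
$$\tau_m=\tau(\theta/4)^m,\qquad\rho_m=\theta^2\tau_m,\qquad\sigma_m=\theta^{m+6}\tau_m,$$
$$c_m(t)=(1-\tau_m)[t]_{m+3}+(\tau_m-\rho_m)[t]_{m+5}+\rho_mt+\tfrac12\theta^{m+3}\qquad(t\in\mathbb R).$$
Each term is nondecreasing in $t$. The following properties are read off from the formula.

(a) $|c_m(t)-t|\le\theta^{m+3}$, and $c_m(t)$ is within $\tau_m\theta^{m+3}$ of an odd multiple of $\theta^{m+3}/2$. Also $c_m(t+\theta^{m+3})=c_m(t)+\theta^{m+3}$.

(b) The distance $|c_m(t)-c_m(t')|$ is at least $\rho_m|t-t'|$. It is at most $\theta\sigma_m$ if $[t]_{m+5}=[t']_{m+5}$, and at least $2\sigma_m$ otherwise. It is at least $\theta^{m+3}/2$ if $[t]_{m+3}\ne[t']_{m+3}$.

(c) If $t,t'\in C_1$ and $[t]_{m+3}=[t']_{m+3}$, then $|c_m(t)-c_m(t')|\le|t-t'|$. Here we use $\tau_m2^{m+5}/\gamma+\rho_m\le1$.

Say that a number has *level* $m$ and *type* $\kappa\in\{0,1\}$ if it equals
$$c_m(t)+l\theta^{m+1}+\kappa\sigma_m\quad\text{with }t\in C_1,\ l\in\mathbb Z,\ |l|\le1/\theta.$$
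Put $d_m=\gamma(\theta/2)^{m+4}$. We claim the following.

(d) A number of level $m$ is at distance at least $d_m/2\ge\sigma_m$ from $C_1$. It is at distance at least $\sigma_m$ from every number of level $m'>m$, and at least $\sigma_m/2$ from every number of level $m$ and the other type.

To see this, note that a number of level $m$ is within $2\tau_m\theta^{m+3}$ of an odd multiple of $\theta^{m+3}/2$. By the choice of $\tau$, this bound and $\sigma_m$ are as small a fraction of $d_m$ as we wish, uniformly in $m$. The odd multiple lies in $\theta^{m+4}\mathbb Z$, so its distance from $C_1$ is at least $d_m$. This gives the first claim.

A number of level $m'$ is within $2\theta^{m'}$ of $C_1$, which gives the second claim if $\theta^{m'}\le d_m/8$. Otherwise the two odd multiples differ by at least $\theta^{m'+3}/2>\theta^3d_m/16$, because the first lies in $\theta^{m'+3}\mathbb Z$. The second claim follows again. The third follows from the translation rule in (a) and the dichotomy in (b).

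We set $G=0$ on $C$ and at all nodes defined in Step 2 or Step 3.

*Step 2: the orbits of TSSM.* Let $i_m=1$ for odd $m$ and $i_m=2$ for even $m$. For $b\in C$, writing $i=i_m$ and $j=i_{m+1}$, put
$$z_m=\big(c_m(b_i)+\theta^m\big)e_i+\big(c_{m+1}(b_j)+\theta^{m+1}+\sigma_{m+1}\big)e_j.$$
Then $\|z_m-b\|=\theta^m(1+O(\theta))$. Let $x_n=z_{2n}$ and $y_n=z_{2n+1}$.

For $m\ge1$, let $A$ be the divided difference at $z_{m-1},z_m$, with the point of even index as first argument. By (1), we have an orbit of TSSM if
$$A(z_m-z_{m+1})=z_m-b\qquad\text{for every }m\ge1.\tag{9}$$
The corner of $A$ is $P=z_m+\sigma_me_i$, which we call a corner of level $m$. Put
$$\ell=(z_{m-1}-z_m)_j=\theta^{m-1}(1+O(\theta)),\qquad s=(z_m-z_{m+1})_i=\theta^m(1+O(\theta)).$$
Columns $i$ and $j$ of $A$ are $e_i+G(P)/\sigma_m$ and $e_j-G(P)/\ell$. Since $(z_m-z_{m+1})_j=\sigma_{m+1}$, equation (9) holds if we define
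$$G(P)=\frac{\sigma_m\,(z_{m+1}-b)}{s-\sigma_m\sigma_{m+1}/\ell}.\tag{10}$$

*Step 3: the orbits of TSKM.* Let $m=2n$. Let $i=1$ for even $n$ and $i=3$ for odd $n$. Applying $c_m$ coordinatewise, put
$$x_n=c_m(b)+\theta^m(e_i+\theta e_2),\qquad y_n=x_n-\theta^me_i+\tfrac12\sigma_m(1,1,1).$$
The nodes are $x_n$ and $w_n=2y_n-x_n$. Define a matrix $N$ by
$$N(x_n-y_n)=0,\quad N(y_n-x_{n+1})=x_{n+1}-b,\quad N(x_{n+1}-y_{n+1})=y_{n+1}-b.\tag{11}$$
Divide these equations by $\theta^m$, $\theta^{m+1}$ and $\theta^{m+2}$, respectively. The arguments of $N$ become $e_i,e_2,e_{4-i}$ up to $O(\theta)$, and the right-hand sides become $O(\theta)$. So $N$ is well defined and $\|N\|=O(\theta)$.

At the two corners $P$ of the pair $(w_n,x_n)$, which we call corners of level $m$, define
$$G(P)=N(P-x_n)=N(P-w_n).\tag{12}$$
Then $A_n=I+N$, and (11) gives both substeps of TSKM. One of the vectors $P-x_n$, $P-w_n$ has length at most $2\sigma_m$, and neither depends on $b$.

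*Step 4: the Lipschitz bound.* In both constructions $G(P)=O(\theta\sigma_m)$ at a corner $P$ of level $m$. Let $P'$ be another point at which $G$ has been prescribed. By symmetry we may assume that $P'$ is not a corner of lower level, so that also $G(P')=O(\theta\sigma_m)$. We claim that
$$\|G(P)-G(P')\|=O(\theta)\,\|P-P'\|.\tag{13}$$
This is clear unless $\|P-P'\|<\sigma_m/2$, which we now assume. We first show that $P'$ is then the same corner as $P$, formed with some $b'\in C$.

For TSKM, all coordinates of $x_n$, of the two corners and of $w_n$ have level $m$. Their types are $(0,0,0)$, $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$, so (d) gives the assertion.

For TSSM, coordinate $i_m$ of $P$ has level $m$ and type $1$. By (d), the only other candidates for $P'$ are a node $z_{m-1}$ and a corner of level $m-1$. Their remaining coordinate has level $m-1$, whereas that of $P$ has level $m+1$. So (d) excludes them.

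By (b), $[b_i]_{m+5}=[b'_i]_{m+5}$ for every coordinate $i$ in which $P$ has level $m$. For the remaining coordinate $j$ in TSSM, (b) gives $[b_j]_{m+4}=[b'_j]_{m+4}$. Therefore (c) applies to every encoding function that enters (10) or (11). All iterates in those formulas thus change by $O(\|b-b'\|)$ when $b$ is replaced by $b'$. From (10)–(12) and (b) we obtain
$$\|G(P)-G(P')\|=O(\sigma_m\theta^{-m-2})\,\|b-b'\|,\qquad\|P-P'\|\ge\rho_{m+1}\|b-b'\|.$$
Since $\sigma_m\theta^{-m-2}/\rho_{m+1}=4\theta$, this proves (13). In particular, the prescriptions of $G$ do not conflict.

Choose $\theta$ so that the Lipschitz constant in (13) is at most $\varepsilon/2$. By (d), a corner of level $m$ is at distance at least $d_m/2$ from $C$, and $\sigma_m/d_m^2=256\,\tau/(\gamma\theta)^2$. So for small $\tau$ the prescribed values are bounded by
$$\chi(z)=\tfrac\varepsilon4\min\{\operatorname{dist}(z,C),1\}^2,$$
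which is $(\varepsilon/2)$-Lipschitz. Lemma 2 completes the proof. □

Next we show that the constant in (7) cannot be improved under (L).

**Theorem 4.** *For every $\varepsilon>0$ there is a map $F=I+G$ of the plane with $\operatorname{Lip}G\le\varepsilon$ and the following property. For every $b\in\mathbb R^2$ there is a divided difference with $\|[u,v;F]-I\|\le1/2$ for which TSKM, applied to $F(x)-b=0$, has an orbit with*
$$\lim_{n\to\infty}\frac{\log\|x_n-x^*\|}{n\log n}=-\frac14.$$

**Proof.** *Step 1: the map.* Identify $\mathbb R^2$ with $\mathbb C$. Let
$$\psi(t)=\cos t+\cos2t,\qquad\delta_j=\frac1{\sqrt j\,\log(j+2)},\qquad h_1=1,\quad h_{j+1}=c\,\delta_jh_j,$$
where $0<c\le1/4$ is chosen below. Using a complex Riesz product [12], put $Q_0=1$ and
$$Q_j(t)=\prod_{l\le j}\big(1+\mathrm i\,\delta_l\psi'(t/h_l)\big),\qquad g_j(t)=\mathrm i\,\delta_jh_jQ_{j-1}(t)\,\psi(t/h_j).$$
The series $\sum\delta_j^2$ converges, and $\delta_j/h_j$ at least doubles from one index to the next. Hence, with absolute constants,
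$$1\le|Q_j|=O(1),\qquad Q_j'=O(\delta_j/h_j),\qquad Q_j''=O(\delta_j/h_j^2).$$
It follows that $g_j'=Q_j-Q_{j-1}+O(\delta_j^2)$ and $g_j''=O(\delta_j/h_j)$. So the partial sums of $\sum g_j$ have a common Lipschitz constant, independent of $c$. Put
$$G(z)=a\sum_{j\ge1}g_j(z_1).$$
Here $a\in(0,1)$ is so small that $G$ and its partial sums have Lipschitz constant at most $\min\{\varepsilon,1/10\}$.

Fix $b$ and let $x^*=F^{-1}(b)$. Below, all points are measured from $x^*$. Let $L_j$ be the derivative at $x^*$ of $z\mapsto z+a\sum_{l<j}g_l(z_1)$, and put $s_j=a\delta_jh_j$. For $\|z\|$ at most any fixed multiple of $h_j$, as $j\to\infty$,
$$\begin{aligned}\tilde F(z)&:=L_j^{-1}(F(x^*+z)-b)=z+R(z),\\ R(z)&=s_j\big(\psi(\varphi+z_1/h_j)-\psi(\varphi)\big)v+o(s_j).\end{aligned}\tag{14}$$
Here $\varphi=x_1^*/h_j$ and $v=L_j^{-1}(\mathrm iQ_{j-1}(x_1^*))$, so $1/2\le\|v\|=O(1)$. The neglected terms are the Taylor remainder of the terms $l<j$, the contribution of the variation of $Q_{j-1}$, and the terms $l>j$. Each is at most a constant times $\delta_j^2h_j$.

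Call a pair $(x,y)$ *$j$-good* if
$$\|x\|,\|y\|\le\Lambda s_{j-1},\qquad|\det(x,y)|\ge s_{j-1}^2/\Lambda.$$
Note that $s_{j-1}=(a/c)h_j$, and put $\eta=\Lambda^2c/a$. We show that, for large $j$, two suitable steps of TSKM turn a $j$-good pair into a $(j+1)$-good pair. The constants in $O(\cdot)$ below are absolute once $\eta$ is smaller than an absolute constant and $j$ is large. We can therefore fix $\Lambda$ first and $c$ afterwards.

Choose $u\in\{(1,1),(1,-1)\}$ whose unit normal $\nu$ satisfies $|\nu\cdot v|\ge1/3$. The quantity
$$\kappa=\tfrac12\big(\psi(\varphi+\lambda)+\psi(\varphi-\lambda)\big)-\psi(\varphi)$$
equals $-2\cos\varphi$ for $\lambda=\pi$ and $-\cos\varphi-2\cos2\varphi$ for $\lambda=\pi/2$. At least one of these has modulus at least $1/2$. Choose $\lambda$ accordingly and put $x'=\lambda h_ju$.

*Step 2: the first iteration.* Let $w=2y-x$. The vectors $\tilde F(x),\tilde F(w)$ form a basis, and the dual basis has norm $O(\Lambda^2/s_{j-1})=O(\eta/h_j)$. Define $E$ by
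$$E\tilde F(x)=x'+R(x),\qquad E\tilde F(w)=x'+R(w).$$
Then $\|E\|=O(\eta)$. The matrix $A=(I-E)^{-1}$ satisfies (1) for $\tilde F$ at $(w,x)$, and $x-A^{-1}\tilde F(x)=x'$.

Let $\ell$ be the sum of the two dual functionals. Then $Ez=\ell(z)x'+O(\eta s_j\|z\|/h_j)$. With $\tau=\ell(x')=O(\eta)$, the second substep gives
$$y'=Ex'-(I-E)R(x')=\tau x'+O(s_j).$$

*Step 3: the second iteration.* Now $w'=2y'-x'=-(1-2\tau)x'+O(s_j)$. Let $Nz=(\nu\cdot z)u/10$, so that $N^2=0$. The matrix $I+N$ satisfies (1) for $\tilde F$ at $(w',x')$ up to $O(s_j)$, and $\|w'-x'\|\ge h_j$. Hence some $A'=I+N+O(\delta_j)$ satisfies it exactly.

Put $\mu=1/(2-2\tau)$. By (14),
$$\zeta:=(1-\mu)x'+\mu w'=O(s_j),\qquad\bar R:=(1-\mu)R(x')+\mu R(w')=s_j(\kappa+O(\eta))v+o(s_j).$$
By (1), the map $z\mapsto z-A'^{-1}\tilde F(z)$ has the same value $x''$ at $x'$ and at $w'$. Averaging these two expressions gives
$$x''=\zeta-A'^{-1}(\zeta+\bar R)=N\zeta-(I-N)\bar R+o(s_j).$$
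Thus $x''=O(s_j)$, and $\nu\cdot x''=-\nu\cdot\bar R+o(s_j)$ has modulus at least $s_j/7$. By (14), $R(x'')=o(s_j)$, so the second substep gives $y''=Nx''+o(s_j)$. Consequently
$$|\det(x'',y'')|=\tfrac{\sqrt2}{10}(\nu\cdot x'')^2+o(s_j^2)\ge s_j^2/400.$$
So $(x'',y'')$ is $(j+1)$-good for a suitable absolute constant $\Lambda$.

*Step 4: the orbit.* Start from a $j$-good pair with $j$ large and repeat the construction. The matrices $L_jA$ and $L_jA'$ satisfy (1) for $F$ and are within $1/2$ of $I$. They belong to distinct pairs of nodes, because the errors decrease strictly. Use the standard divided difference at all other pairs.

The errors of $x$ and $x'$ are comparable to $h_j$, and their indices are $n=2j+O(1)$. Since $\log h_j\sim-\frac12j\log j$, the theorem follows. □

**Example 1.** Without a smallness condition, TSSM can even diverge where TSKM terminates. Let $F(z)=z$ on $\mathbb R^2=\mathbb C$. For $u\ne v$, let $\Pi$ be the orthogonal projection onto $(u-v)^\perp$ and put
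$$[u,v;F]=I+2\mathrm i\,\Pi,\qquad[u,u;F]=I.$$
The inverse of $I+2\mathrm i\,\Pi$ is $I-2\mathrm i\,\Pi$, and (C) holds. From every start, TSKM gives $y_1=0$ and $x_2=0$.

For TSSM, let $f\ne0$ be the point nearest to $0$ on the line through the last two points. Write the newer of these points as $(1+\mathrm it)f$ with $t$ real. The next point is $2\mathrm if$, and the new parameters are
$$t'=2-t,\qquad f'=\frac{2\mathrm if}{1+\mathrm it'}.$$
Indeed, $f'$ is perpendicular to the new direction $(-1+\mathrm it')f$. If $t$ is the parameter of the starting pair, it follows that
$$\|y_{n+1}\|=\frac4{\sqrt{4+(t-1)^4}}\,\|y_n\|\qquad(n\ge0).$$
So TSSM is not superlinear from any linearly independent $x_0,y_0$. It diverges on the open cone of starting pairs with $(t-1)^4<12$, however close they are to the solution.

**Example 2.** For $0<\alpha\le1$, the order $\sqrt{1+\alpha}$ in case (i) of Theorem 1 is attained, even with the standard divided difference. Fix $0<\varepsilon<1/4$, let $h_0$ be small and put $h_{j+1}=h_j^{1+\alpha}$. Let $(u_j,v_j)$ be $(e_1,e_2)$ for even $j$ and $(e_2,e_1)$ for odd $j$. Put
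$$N_j=\varepsilon u_jv_j^T,\qquad q_j=h_ju_j+h_{j+1}v_j,$$
$$x_{2j}=(I+N_{j-1})q_j,\quad y_{2j}=x_{2j}-q_j,\quad x_{2j+1}=N_jx_{2j},\quad y_{2j+1}=x_{2j+2}.$$
At the two nodes and the corner of step $n\in\{2j,2j+1\}$, prescribe
$$F(z)=(I+N_j)(z-x_{n+1}).$$
Then $A_n=I+N_j$. Since $N_j^2=0$, we also have $F(x_{2j})=x_{2j}$. Substitution shows that $(x_n,y_n)$ is an orbit of TSKM.

The three points of step $2j$ lie within $O(h_{j+1})$ of $h_j(\pm u_j+\varepsilon v_j)$. Those of step $2j+1$ lie within $O(h_{j+1})$ of $\pm\varepsilon^2h_ju_j$. At all of them $G=F-I$ is $O(h_{j+1})$, and within one step $G$ is affine with linear part $N_j$. Hence, for small $h_0$, the prescribed $G$ is $\varepsilon$-Lipschitz. It is bounded by $\chi(z)=K\min\{\|z\|,2h_0\}^{1+\alpha}$, where $K$ depends only on $\varepsilon$, and $\chi$ is $\varepsilon$-Lipschitz for small $h_0$.

By Lemma 2, $F$ extends to the plane and satisfies (C) at $x^*=0$ with $\omega(t)=Kt^\alpha$. Since $\|x_{2j}\|$ is comparable to $h_0^{(1+\alpha)^j}$, the R-order is exactly $\sqrt{1+\alpha}$.
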